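# A True Shape Restriction Can Make a Regularizing Prior Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian linear inverse problems on an interval when a Sobolev-type Gaussian prior, such as a Matérn process, is conditioned on a restriction $x^{(k)}\ge 0$ that the true function satisfies. The main result concerns a class of analytic operators that includes normal deconvolution and the finite Laplace transform. Let the prior be fixed and let the truth lie in its Cameron–Martin space. Suppose that the restriction binds on some interval and that the set where it is slack is a nonempty finite union of intervals. Then the $k$-th derivative of the posterior mean, and of posterior draws, tends to zero in Lebesgue measure, and its $L^2$ norm diverges. Under positivity, the $L^1$ error tends to twice the norm of the truth. Under monotonicity or convexity, the smoothness of the prior no longer improves the rate beyond order $k$. Both the unrestricted posterior and the restricted Tikhonov estimator are consistent in the same setting. For positivity and a fixed prior of Sobolev order $s$, we also show that consistency at such truths holds uniformly over operators with degree of ill-posedness $a$ if and only if $a<2s^2-s$. Two changes to the prior restore consistency in the analytic case.

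**Key words:** Bayesian inverse problems, shape restrictions, Gaussian processes, posterior inconsistency, entropic repulsion

**JEL code:** C11, C13, C14

## 1 Introduction

Economic theory seldom delivers a functional form, but it often delivers a shape: densities are nonnegative, demand is monotone, costs are convex. Such information should be most valuable when the function is identified through an ill-posed equation, and the prior looks like the natural place for it. This paper shows that the most direct way of putting it there can make a consistent Bayesian procedure inconsistent.

We work with the model of Florens and Simoni (2013),

$$y^\delta=Kx+U,\qquad U\sim\mathcal N(0,\delta\Sigma),\qquad \delta\to0, \tag{1}$$

where $x$ is a function on $[-1,1]$ and the operators $K$ and $\Sigma$ are known. The restriction is $x^{(k)}\ge0$, so that $k=0,1,2$ give positivity, monotonicity and convexity. The information in the data is described by $T=\Sigma^{-1/2}K$. Two examples will guide us.

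**Example 1** (Deconvolution). Here $\|Tv\|^2\asymp\int\kappa(\omega)^2|\hat v(\omega)|^2d\omega$, where $\hat v$ is the Fourier transform of $v$ extended by zero, and $\kappa$ is the modulus of the characteristic function of a measurement error. $\square$

**Example 2** (Instrumental regression). Consider the Gaussian approximation to the moment condition $\mathbf E(Y-x(Z)\mid W)=0$, with a known first stage and homoskedastic errors. Then $\|Tv\|^2\asymp\mathbf E[\mathbf E(v(Z)\mid W)^2]$; see Florens and Simoni (2013, Example 1). $\square$

Florens and Simoni (2013) show that a Gaussian prior regularizes (1): under their assumptions the posterior is consistent and its mean is a Tikhonov estimator. For related results see Knapik *et al.* (2011), Ray (2013) and Agapiou *et al.* (2014). The first reason that Florens and Simoni give for being Bayesian is the use of information from economic theory. In their Section 2.2.2 they suggest constraining a derivative of the process on a fine grid, but they give no asymptotic theory for this. Gaussian priors truncated by inequalities are in wide use; see Kaipio and Somersalo (2005), Wang and Berger (2016), Maatouk and Bay (2017) and Jensen (2026).

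Existing theory is mostly reassuring. Chetverikov and Wilhelm (2017) show that monotonicity can greatly help a frequentist instrumental regression estimator. Bochkina and Green (2014) obtain consistency and limit laws for posteriors in finite dimension when the truth is on the boundary. Liu (2019) gives sufficient conditions for the convergence of constrained Gaussian process posteriors in regression and classification. The closest warning is due to Zhou *et al.* (2020). They prove that the marginals of certain truncated normal laws move away from zero as the dimension grows, and use this to explain a bias over flat stretches in monotone regression. We know of no earlier proof that conditioning a Gaussian prior on a true shape restriction can destroy consistency.

**Our contribution.** The main result, Theorem 2, is such a proof. It covers analytic operators whose adjoint range is stable under difference quotients, and priors of finite Sobolev order. It applies to every truth in the Cameron–Martin space for which the restriction binds on an interval and is slack on a nonempty finite union of intervals. Where the restriction is slack, the posterior squeezes the mass of $x^{(k)}$ into $O(\log(1/\delta))$ intervals of vanishing total length. A smooth nonnegative function is thus estimated by spikes, and a smooth monotone function by a staircase. This is an inconsistency in the sense of Diaconis and Freedman (1986), with a standard prior, a standard operator and a truth that may be infinitely differentiable.

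The mechanism is the following. Where the restriction binds, the data force $x^{(k)}$ to be extremely small. A Gaussian path is very unlikely to stay in a thin layer above zero, so the posterior gains a great deal by thickening the layer. This is the entropic repulsion of statistical mechanics (Bricmont *et al.* 1986). With an analytic operator, a thicker layer can be hidden from the data by rearranging mass elsewhere. The most effective rearrangements are atomic, as in the classical moment problem (Karlin and Studden 1966), and the gain outweighs the penalty on roughness.

The second contribution is the tool behind this result. Theorem 1 expresses the effect of the restriction through a positive measure and bounds that measure in both directions, for any operator. It also yields worst-case rates for mildly ill-posed problems. The third contribution is to show that, for the analytic class, consistency returns if the restriction is slightly relaxed or if the prior is shrunk by a suitable power of $\delta$.

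Section 2 gives the assumptions and Section 3 the main results. Section 4 treats mildly ill-posed operators, Section 5 gives the remedies and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The Model

Let $\mathbb I=[-1,1]$, let $\mathcal X=L^2(\mathbb I)$ and let $\mathcal Y$ be a separable Hilbert space. The operator $K:\mathcal X\to\mathcal Y$ is bounded and $\Sigma$ is an injective trace-class covariance. The data are generated by $x=x_*$. As in Florens and Simoni (2013), we assume the following.

**Assumption A.** *The range of $K$ is contained in the domain of $\Sigma^{-1/2}$.*

Then $T=\Sigma^{-1/2}K$ is bounded. As a function of $x$, the likelihood is proportional to

$$\exp\{-\|T(x-x_*)\|^2/(2\delta)+\delta^{-1/2}\mathbb W(T(x-x_*))\},$$

where $\mathbb W$ is the isonormal process on $\mathcal Y$ generated by $U$.

### 2.1 Notation

We write $\|\cdot\|$ for the norms of $\mathcal X$ and $\mathcal Y$, $\|\cdot\|_s$ for the norm of the Sobolev space $H^s=H^s(\mathbb I)$, and $|g|_A=\sup_A|g|$. The Lebesgue measure of $J$ is $|J|$. Positive constants $c,C$ do not depend on $\delta$ and may change from line to line. We fix an integer $k\ge0$ and a real $s>k+\frac12$, and put

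$$\nu=s-k-\tfrac12,\qquad \mathcal X_+=\{x\in C^k(\mathbb I):x^{(k)}\ge0\},\qquad w_*=x_*^{(k)}.$$

Throughout, $x_*\in H^s\cap\mathcal X_+$.

### 2.2 Prior measure and main assumptions

The unrestricted prior is $\mathcal N(x_0,\tau^2\Omega_0)$, and $\alpha=\delta/\tau^2$ is its regularization parameter. The restricted prior is this measure conditioned on $\mathcal X_+$.

**Assumption P.** *The Cameron–Martin space $\mathcal H$ of $\mathcal N(0,\Omega_0)$ is $H^s$ with an equivalent norm, and $x_0\in H^s$. For each $\chi\in C_c^\infty(-1,1)$,*

$$\langle v,\chi^2v\rangle_{\mathcal H}\ge-C_\chi\|v\|_s\|v\|_{s-1/2},\qquad v\in H^s. \tag{2}$$

Inequality (2) is a weak locality condition. Assumption P holds for the Matérn process of smoothness $s-\frac12$. For integer $s$, it also holds for $(s-1)$-fold integrated Brownian motion with independent normal initial values (Lemma 4).

For holomorphic $g$, let $\Delta_zg(t)=(g(t)-g(z))/(t-z)$. In the next assumption the spaces are complexified.

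**Assumption H.** *The operator $T$ has infinite rank, and there is a complex neighborhood $\mathbb D$ of $\mathbb I$ with the following property. If $g^{(k)}=T^*\phi$, then $g$ extends holomorphically to $\mathbb D$, and for every $z\in\mathbb D$ we have $(\Delta_zg)^{(k)}=T^*\phi_z$ with $\|\phi_z\|\le C\|\phi\|$.*

Stability under difference quotients is familiar from de Branges (1968). Assumption H imposes no link between the operator and the prior. Under it, we measure the resolution of the data by

$$d=d_\delta=\text{the number of singular values of }T\text{ larger than }\sqrt\delta .$$

We have $d\to\infty$ and $d\le C\log(1/\delta)$ (Lemma 2).

**Assumption B.** *The set $\{w_*>0\}$ is a nonempty finite union of intervals, and its closure $E$ is not all of $\mathbb I$.*

A *slack interval* is a closed interval of positive length contained in $\{w_*>0\}\cap(-1,1)$.

**Example 1** *(continued)*. Let $\kappa$ be even, bounded and not almost everywhere zero. Assumption H holds for every $k$ if, for some $b>0$,

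$$\kappa(\omega)\le Ce^{-b(\omega-\omega')}\kappa(\omega'),\qquad \omega\ge\omega'\ge0. \tag{3}$$

This covers normal, logistic and Cauchy errors (Lemma 4). $\square$

**Example 2** *(continued)*. Let $(Z,W)$ have density $f(\omega)e^{\omega z}$ on $\mathbb I\times[\omega_1,\omega_2]$, where $\omega_1\le0<\omega_2$ and $f$ is bounded away from zero and infinity. Then

$$\|Tv\|^2\asymp\int_{\omega_1}^{\omega_2}\Big(\int_{\mathbb I}e^{\omega z}v(z)\,dz\Big)^2d\omega ,$$

which is the squared norm of a finite Laplace transform. Assumption H holds for every $k$ (Lemma 4). $\square$

## 3 Main results

Let

$$Q(v,v')=\tau^{-2}\langle v,v'\rangle_{\mathcal H}+\delta^{-1}\langle Tv,Tv'\rangle,\qquad Q(v)=Q(v,v).$$

The unrestricted posterior is $\Pi=\mathcal N(\hat x,V)$. Its Cameron–Martin inner product is $Q$, and its mean $\hat x\in H^s$ solves

$$Q(\hat x-x_*,v)=-\tau^{-2}\langle x_*-x_0,v\rangle_{\mathcal H}+\delta^{-1/2}\mathbb W(Tv),\qquad v\in H^s. \tag{4}$$

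The last term is almost surely a bounded functional of $v$, because $T$ is Hilbert–Schmidt on $\mathcal H$. We put $D=\delta^{-1}\operatorname{tr}(TVT^*)$.

The restricted posterior is $\Pi_+=\Pi(\cdot\mid\mathcal X_+)$. We write $\bar x$ for its mean and $w=\bar x^{(k)}$.

**Theorem 1.** *Let A and P hold. Then $\bar x\in H^s$, the covariance of $\Pi_+$ is at most $V$, and there is a finite positive measure $F$ on $\mathbb I$ such that:*

*(i) $Q(\bar x-\hat x,v)=\int v^{(k)}dF$ for all $v\in H^s$;*

*(ii) $\int(w-\eta)_+\,dF\le C\{1+(\tau/\eta)^{1/\nu}\}$ for all $\eta>0$;*

*(iii) $\int_Jw\,dt\ge c\,\tau|J|^{1+\nu}\big(1+D+\int w\,dF\big)^{-\nu}$ for every interval $J\subset\mathbb I$.*

*The constants depend only on $\Omega_0$, $s$ and $k$.*

The measure $F$ is a Lagrange multiplier for the posterior mean. It is analogous to the boundary term in the integration by parts formula of Zambotti (2002). An optimizer would satisfy $\int w\,dF=0$, and part (ii) is an approximate version of this. Part (iii) shows how far the mean is from being an optimizer: for given $D$, if $w$ is very small on an interval, then $\int w\,dF$ is very large.

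### 3.1 Asymptotic analysis

We start with a benchmark. For a random measure $\Pi'$ let $\operatorname{Risk}_j(\Pi')=\mathbf E\int\|x-x_*\|_j^2\,d\Pi'$. The restricted Tikhonov estimator $\tilde x$ is the minimizer of $Q(x-\hat x)$ over $H^s\cap\mathcal X_+$.

**Proposition 1.** *Let A, P and H hold, let $\tau$ be fixed and let $0\le j\le k$. Then $\operatorname{Risk}_j(\Pi)$ and $\mathbf E\|\tilde x-x_*\|_j^2$ are $O(d^{2j+1-2s})$. If $w_*>0$ on all of $\mathbb I$, the same holds for $\operatorname{Risk}_j(\Pi_+)$.*

So $x_*$ is recovered at rate $d^{-k-\nu}$ and $w_*$ at rate $d^{-\nu}$. The restricted posterior behaves very differently once the restriction binds on an interval.

In the next theorem, $x$ stands either for the mean $\bar x$ or for a draw from $\Pi_+$. Limits are in probability and inequalities hold with probability tending to one, under the joint law of the data and the draw.

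**Theorem 2.** *Let A, P, H and B hold. Let $\tau$ be fixed or, more generally, any function of the data with $|\log\tau|\le\gamma_\delta d$ for a deterministic $\gamma_\delta\to0$. Then, as $\delta\to0$:*

*(i) There is a data-dependent union $S$ of at most $Cd$ intervals such that, for every slack interval $I$,*

$$|S\cap I|\to0,\qquad \int_{I\setminus S}x^{(k)}\le e^{-cd},\qquad \int_{I\cap S}x^{(k)}\to\int_Iw_* .$$

*(ii) $\int_{\mathbb I}\min(x^{(k)},1)\to0$, and $\|x^{(k)}\|_{L^p}\to\infty$ for every $p>1$.*

*(iii) If $k=0$, then $\|x-x_*\|_{L^1}\to2\|x_*\|_{L^1}$. If $k\ge1$, then $\|x-x_*\|_{L^1}\ge c\,d^{-k}$.*

For instance, take normal deconvolution, any Matérn prior conditioned to be nonnegative, and a $C^\infty$ bump $x_*$ supported in $[-\frac12,\frac12]$. The $L^2$ error of the posterior mean tends to infinity, and its $L^1$ error is asymptotically twice that of the estimator zero. Under monotonicity, the posterior reports a marginal effect close to zero on nearly the whole interval, and the function itself cannot be recovered faster than $d^{-1}$, however large $s$ is.

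Comparison with Proposition 1 shows that the agreement between the posterior mean and the Tikhonov estimator does not survive the restriction, even asymptotically. The shape of the posterior recalls instead the unpenalized maximum likelihood estimator of a normal mixture, which has $O(\log n)$ atoms (Polyanskiy and Wu 2020).

Imposing the restriction on a sufficiently fine grid gives the same outcome.

**Corollary 1.** *Under the assumptions of Theorem 2 there is $A>0$ with the following property. If the prior is conditioned on $x^{(k)}(t_i)\ge0$ at $M\ge\delta^{-A}$ equally spaced points spanning $\mathbb I$, then the total variation distance between the resulting posterior and $\Pi_+$ tends to zero in probability. Hence Theorem 2 holds for its draws.*

## 4 Mildly ill-posed operators

Let $\|v\|_{-a}^2=\int(1+\omega^2)^{-a}|\hat v(\omega)|^2d\omega$, which is equivalent to the squared dual norm of $H^a$. We replace H by a Sobolev version of the link condition of Florens and Simoni (2013).

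**Assumption L.** *For some $a>0$ and $0<\underline m\le\overline m$, we have $\underline m\|v\|_{-a}\le\|Tv\|\le\overline m\|v\|_{-a}$ on $\mathcal X$.*

**Theorem 3.** *Let A and P hold.*

*(i) Under L, for deterministic $\alpha\le1$,*

$$\operatorname{Risk}_0(\Pi_+)\le C\Big(\alpha^{\frac s{a+s}}+\delta\,\alpha^{-\frac a{a+s}-\frac1{2(s-k)}}\Big),$$

*where $C$ depends on $T$ only through $a,\underline m,\overline m$. For $\tau=1$ this is $O(\varepsilon_\delta^2)$, with $\varepsilon_\delta=\delta^{\frac s{2(a+s)}-\frac1{4(s-k)}}$.*

*(ii) Let B hold, $\tau=1$ and $a>0$. There are operators $T_\delta$, satisfying L with constants independent of $\delta$, for which*

$$\|\bar x-x_*\|\ge c\min\Big(\varepsilon_\delta,\ \delta^{\frac{k\nu}{(a+k)(2\nu+1)}}\Big)$$

*with probability tending to one. The minimum equals $\varepsilon_\delta$ when $a+s\le2(s-k)^2$.*

Without the restriction, the corresponding bound in Theorem 2 of Florens and Simoni (2013) has $\frac1{2(a+s)}$ in place of $\frac1{2(s-k)}$. The restriction therefore costs a power of $\delta$ in the worst case.

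For $k=0$, a fixed prior with $\tau=1$ and a truth satisfying B, the risk tends to zero uniformly over each class L of degree $a$ if and only if $a<2s^2-s$. For Brownian motion the threshold is $a=1$. These are worst-case statements: unlike in Theorem 2, the operator in the lower bound varies with $\delta$.

## 5 Restoring consistency

**Proposition 2.** *Let A, P and H hold, and let $x_*\in H^s\cap\mathcal X_+$ be arbitrary.*

*(i) If $\tau$ is fixed and the prior is conditioned on $x^{(k)}\ge-d^{-\nu}$, then the posterior has $\operatorname{Risk}_j=O(d^{2j+1-2s})$ for $0\le j\le k$.*

*(ii) If the exact restriction is kept and $\tau^2=\delta^{1/(2\nu+2)}$, then $\operatorname{Risk}_0(\Pi_+)=O(d_\alpha^{-2s})$, where $\alpha=\delta^{(2\nu+1)/(2\nu+2)}$.*

The tolerance in (i) is of the order of the error bound for $w_*$ in Proposition 1. Shrinking the prior as in (ii) is a familiar device in nonlinear inverse problems (Giordano and Nickl 2020). By Theorem 2, under B it cannot be replaced by a rescaling by any power of $d$.

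## 6 Conclusion

For the analytic operators and Sobolev-type priors studied here, conditioning on a correct shape restriction can remove the regularization that the prior provides. The cause lies where the restriction binds, but the damage appears where it is slack, and the restricted Tikhonov estimator gives no sign of it.

Our results are asymptotic and concern a known operator in one dimension. We have not determined what happens when $w_*$ has only isolated zeros, when the grid of restrictions is coarse, or when the covariance is squared exponential.

## Appendix

We use the following standard facts.

**(F1)** Gaussian measures and their restrictions to convex sets are log-concave (Borell 1974). A real log-concave variable $\xi$ satisfies $P(\xi\le\mathbf E\xi)\ge1/e$ and $\mathbf E\xi^2\le C(\mathbf E|\xi|)^2$ (Lovász and Vempala 2007, Section 5).

**(F2)** If a random vector $\xi$ has a log-concave density with respect to the law of a Gaussian vector $\zeta$, then $\mathbf Eg(\xi-\mathbf E\xi)\le\mathbf Eg(\zeta-\mathbf E\zeta)$ for convex $g$ (Hargé 2004, Theorem 1.1).

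**(F3)** For $p\ge1$ and $\nu>1/p$, the unit ball of the Besov space $B^\nu_{p,\infty}(\mathbb I)$ can be covered by $\exp\{C(1+\eta^{-1/\nu})\}$ sets of uniform diameter $\eta$ (Giné and Nickl 2016, Theorem 4.3.36).

**(F4)** Let $\mathbb D_y=\{\cos\zeta:|\operatorname{Im}\zeta|<y\}$, an ellipse with boundary $\Gamma_y$. A polynomial $p$ of degree $n$ satisfies Markov's inequality $|p'|_{\mathbb I}\le n^2|p|_{\mathbb I}$ and Bernstein's bound $|p|_{\mathbb D_y}\le e^{ny}|p|_{\mathbb I}$. If $g$ is holomorphic in $\mathbb D_{2r}$, its Chebyshev sum of degree $n$ is within $C_re^{-rn}|g|_{\mathbb D_{2r}}$ of $g$ on $\mathbb D_r$.

**(F5)** Let $0<\rho_1<\rho_2<\rho_3<1$. If a compact subset of $\{\rho_1\le|\zeta|\le\rho_2\}$ meets every circle $|\zeta|=\rho\in[\rho_1,\rho_2]$, then its harmonic measure in the unit disc, seen from $|\zeta|=\rho_3$, is at least $\theta(\rho_1,\rho_2,\rho_3)>0$. This follows from Beurling's projection theorem (Garnett and Marshall 2005, Chapter III). We also use the two-constants theorem and the weak $(1,1)$ inequality for the Hilbert transform.

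Let $\mathcal J$ denote $k$-fold integration from $-1$. Put

$$u=\bar x-x_*,\qquad R=Q(\hat x-x_*),\qquad N=2+R+D+\int w\,dF,\qquad N_\alpha=\alpha^{-1/(2\nu+1)}.$$

Under H, fix $r>0$ with $\overline{\mathbb D_{4r}}\subset\mathbb D$. For $v\in\mathcal X$ and $z\notin\mathbb I$ define

$$[v,g]=(-1)^k\int_{\mathbb I}v\,g^{(k)},\qquad \mathcal Cv(z)=\Big[v,\frac1{\cdot-z}\Big]=k!\int_{\mathbb I}\frac{v(t)\,dt}{(t-z)^{k+1}}.$$

For a polynomial $p$, Cauchy's formula gives

$$[v,p]=-\frac1{2\pi i}\oint_{\Gamma_y}p(z)\,\mathcal Cv(z)\,dz. \tag{5}$$

If $g^{(k)}=T^*\phi$ and $z\in\mathbb D\setminus\mathbb I$, then by H,

$$g(z)\,\mathcal Cv(z)=\Big[v,\frac g{\cdot-z}\Big]-[v,\Delta_zg],\qquad |[v,\Delta_zg]|\le C\|Tv\|\,\|\phi\|. \tag{6}$$

Lemmas 1–4 are in Appendix C. They depend on no result of the paper other than Theorem 1.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

*Preliminaries.* Take a sufficiently regular orthonormal wavelet basis $\psi_{jl}$ of $L^2(\mathbb I)$. By P, the prior covariance of $x^{(k)}$ is at most $C\tau^2$ times that of $\sum2^{-j(\nu+1/2)}\zeta_{jl}\psi_{jl}$, with independent standard normal $\zeta_{jl}$. For finite $p$, the $B^\nu_{p,\infty}$ norm of this series is equivalent to $\sup_j(2^{-j}\sum_l|\zeta_{jl}|^p)^{1/p}$, which has finite mean. Fix $p>\max(1,1/\nu)$.

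Since $V\le\tau^2\Omega_0$, both the prior and $\Pi$ are carried by $C^k(\mathbb I)$. They have full support there, because $H^s$ is dense. In particular, they give positive mass to $\mathcal X_+$.

By (F1), any finite family of continuous linear functionals has, under $\Pi_+$, a log-concave density with respect to its law under $\Pi$. So (F2) gives the covariance bound. With monotone convergence and Anderson's inequality, it also gives

$$\int\|x^{(k)}-w\|_{B^\nu_{p,\infty}}\,d\Pi_+\le C\tau. \tag{7}$$

*(i)* For $h\in C(\mathbb I)$ let $\Phi(h)=\log\Pi(x^{(k)}+h\ge0)$. This function is finite, nondecreasing and concave. It is bounded below on balls, hence continuous. It therefore has a supergradient at zero, which by monotonicity is a positive measure $F$:

$$\Phi(h)\le\Phi(0)+\int h\,dF. \tag{8}$$

For $v\in H^s$ let $Z_v$ be the Gaussian variable $Q(x-\hat x,v)$, defined in $L^2(\Pi)$. By the Cameron–Martin formula, $\lambda\mapsto\Phi(\lambda v^{(k)})$ has derivative $\int Z_v\,d\Pi_+$ at zero. By (8), this derivative equals $\int v^{(k)}dF$.

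The functional $v\mapsto\int Z_v\,d\Pi_+$ is bounded for $Q$. Taking $v=Vg$, for which $Z_v=\langle x-\hat x,g\rangle$, shows that its representer is $\bar x-\hat x$. This proves (i) and $\bar x\in H^s$.

*(ii)* Let $\xi=x^{(k)}-w$. Apply (8) with $h=-(w-\eta)_+$ to get

$$\int(w-\eta)_+dF\le-\log\Pi_+\big(x^{(k)}\ge(w-\eta)_+\big)\le-\log\Pi_+(|\xi|_{\mathbb I}\le\eta).$$

By (7) and (F3), with probability at least $0.9$ the function $\xi$ lies in one of $M$ sets of diameter $\eta$, where $\log M\le C\{1+(\tau/\eta)^{1/\nu}\}$. Those sets that have probability at least $0.1/M$ carry total probability at least $0.8$, and they are contained in

$$\mathcal A=\{g\in C(\mathbb I):\Pi_+(|\xi-g|_{\mathbb I}\le\eta)\ge0.1/M\}.$$

The set $\mathcal A$ is closed, and it is convex by log-concavity. If $0\notin\mathcal A$, some continuous linear functional of $\xi$ is positive with probability at least $0.8$. Since $\xi$ is centered, this contradicts (F1). Hence $0\in\mathcal A$, which proves (ii).

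*(iii)* We first show that continuous linear functionals $\xi_1,\dots,\xi_n$ with identity covariance under $\Pi$ satisfy

$$\sum_{i\le n}(1-\operatorname{Var}_{\Pi_+}\xi_i)\le\int w\,dF. \tag{9}$$

Let $\Pi_M$, with mean $\bar x_M$, be $\Pi$ conditioned on $x^{(k)}(t_i)\ge0$ at the first $M$ points of a dense sequence. Extend the family to $\xi=(\xi_1,\dots,\xi_{n'})$, still with identity covariance, so that it spans these evaluations. Under $\Pi_M$, the vector $\xi$ has a law $\mathcal N(b,\mathrm{Id})$ conditioned on a convex cone.

The integral of $\lambda^{n'}e^{-|\lambda\xi-b|^2/2}$ over the cone does not depend on $\lambda>0$. Differentiating at $\lambda=1$ gives $n'=\int\xi\cdot(\xi-b)\,d\Pi_M$. With $\bar\xi$ the mean of $\xi$, this reads

$$\sum_{i\le n'}(1-\operatorname{Var}_{\Pi_M}\xi_i)=\bar\xi\cdot(\bar\xi-b)=Q(\bar x_M,\bar x_M-\hat x).$$

The last equality holds because $\bar x_M-\hat x=\sum(\bar\xi_i-b_i)e_i$, where $e_i$ is the $Q$-representer of $\xi_i$.

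Every term on the left is nonnegative by (F2), so we may keep only the first $n$. As $M\to\infty$, the densities $d\Pi_M/d\Pi$ converge in $L^2(\Pi)$ to $d\Pi_+/d\Pi$. Thus the variances converge and $Q(\bar x_M-\bar x)\to0$. Part (i) with $v=\bar x$ now gives (9).

Next let $\xi_1,\dots,\xi_n$ have identity covariance under the unrestricted prior. Write $Q=\tau^{-2}\langle(\mathrm{Id}+B)\cdot,\cdot\rangle_{\mathcal H}$. Then

$$\sum_i(1-\operatorname{Var}_\Pi\xi_i)\le\operatorname{tr}B(\mathrm{Id}+B)^{-1}=D.$$

After a rotation, the $\xi_i$ are uncorrelated under $\Pi$, with variances at most one. Applying (9) to their normalizations yields

$$\sum_{i\le n}(1-\operatorname{Var}_{\Pi_+}\xi_i)\le D+\int w\,dF. \tag{10}$$

Take $n=\lceil2(1+D+\int w\,dF)\rceil$ and split $J$ into $2n$ intervals of equal length $\ell$. On at least $n$ of them the integral of $w$ is at most $n^{-1}\int_Jw$. On each of these $n$ intervals place a rescaled copy $\chi_i$ of a fixed smooth bump with values in $[0,1]$, and let $L_i(x)=\int\chi_ix^{(k)}$. As $L_i\ge0$ under $\Pi_+$, (F1) gives

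$$\operatorname{Var}_{\Pi_+}L_i\le C\Big(n^{-1}\int_Jw\Big)^2.$$

For $\beta\in\mathbb R^n$, the function $v=\mathcal J\sum\beta_i\chi_i$ satisfies $\|v\|_s\le C\ell^{-\nu}|\beta|$ and $\sum\beta_iL_i(v)=c\ell|\beta|^2$. So the prior covariance matrix of $(L_i)$ is at least $c\tau^2\ell^{2+2\nu}\mathrm{Id}$. Orthonormalizing the $L_i$ and using (10), we obtain

$$n/2\le C\tau^{-2}\ell^{-2-2\nu}n^{-1}\Big(\int_Jw\Big)^2.$$

Since $\ell=|J|/(2n)$, this is (iii). $\square$

### A.2 Proof of Proposition 1

By Lemma 3(a) and interpolation, $\|v\|_j^2\le Cd^{2j-2s}Q(v)$. Since also $\|v\|_s^2\le CQ(v)$, the $i$-th eigenvalue of $\|\cdot\|_j^2$ relative to $Q$ is at most $C\max(d,i)^{2j-2s}$. Summing these eigenvalues gives

$$\int\|x-\bar x\|_j^2\,d\Pi_+\le\int\|x-\hat x\|_j^2\,d\Pi\le Cd^{2j+1-2s}. \tag{11}$$

By Lemma 1(c), $\mathbf ER\le Cd$. This proves the claim for $\Pi$. Projection onto a closed convex set is a contraction, so $Q(\tilde x-x_*)\le R$, which proves the claim for $\tilde x$. Finally, if $w_*\ge\eta>0$, then Lemma 1(a) and Theorem 1(ii) give

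$$Q(u)\le R+C\{1+(\tau/\eta)^{1/\nu}\}. \tag{12}$$

With (11), this proves the last claim. $\square$

### A.3 Proof of Theorem 2

Let $\mathsf P$ be the projection onto the first $d$ left singular vectors of $T$, so that $\|(\mathrm{Id}-\mathsf P)T\|^2\le\delta$. Write

$$\delta^{-1/2}\mathbb W(Tv)=\delta^{-1/2}\langle\zeta,Tv\rangle+\varrho(v),$$

where $\zeta$ is standard normal in the range of $\mathsf P$. As a functional on $\mathcal H$, $\varrho$ satisfies $\mathbf E\|\varrho\|^2\le\operatorname{tr}\Omega_0$. So the event $\|\zeta\|+\|\varrho\|\le d$ has probability tending to one, and it does not involve $\tau$.

We fix any sequence $\delta\to0$ with data in this event and argue deterministically, for small $\delta$. We write $X\preceq X'$ for $X\le e^{o(d)}X'$. This notation absorbs constants and fixed powers of $d$ and $\tau$.

**Step 1: $N$ is exponentially large.** By (4) and Lemma 1(c), $R+D\preceq1$. By Lemma 1(b), $N\preceq\delta^{-1/(2\nu+1)}$. Since $d\le C\log(1/\delta)$, it follows that $\delta N\to0$. Lemma 1(a) gives

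$$\|u\|_s\preceq N^{1/2},\qquad\|Tu\|^2\le2\delta N,\qquad\int(w+w_*)\,dF\le2N. \tag{13}$$

In particular, $F(I)\preceq N$ for every slack interval $I$. By Lemma 3(b) and integration by parts,

$$\|\bar x\|_{L^1}\le C,\qquad\int(1-t^2)^kw\,dt\le C. \tag{14}$$

Choose a closed interval $J_0\subset(-1,1)\setminus E$ of positive length, and a polynomial $q$ with $|q|\le\frac12$ on $E$ and $q\ge1$ on $J_0$. For $p=(1-t^2)^kq^{2j}$, (5), (13), (14) and Lemma 2(a) give

$$c\int_{J_0}w\le\int pw=[u,p]+\int pw_*\le C^{j+1}N^{1/2}e^{-cd}+C4^{-j}.$$

Take $j$ to be the integer part of a small multiple of $d$. The right side is then at most $N^{1/2}e^{-c'd}$, while the left side is $\succeq N^{-\nu}$ by Theorem 1(iii). Hence

$$N\ge e^{cd},\qquad\int w\,dF\ge N/2. \tag{15}$$

Now apply Theorem 1(ii) with $\eta=C'\tau N^{-\nu}$, where $C'$ is so large that the bound is at most $N/4$. Then $N/2\le\eta F(\mathbb I)+N/4$, so

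$$F(\mathbb I)\succeq N^{1+\nu}. \tag{16}$$

**Step 2: an analytic function close to $F$.** Put $\phi=\delta^{-1}\mathsf PTu-\delta^{-1/2}\zeta$, so that $\|\phi\|\preceq(N/\delta)^{1/2}$. Let $G$ solve $(-1)^kG^{(k)}=T^*\phi$ with $G^{(j)}(1)=0$ for $j<k$. Theorem 1(i) and (4) give

$$[v,G]=\int v^{(k)}dF-\tau^{-2}\langle\bar x-x_0,v\rangle_{\mathcal H}+\varrho_1(v),\qquad|\varrho_1(v)|\le\|u\|\|v\|+Cd\|v\|_s. \tag{17}$$

Taking for $v$ the polynomials of degree less than $k$ and integrating by parts, we get $|G^{(j)}(-1)|\preceq N^{1/2}$ for $j<k$. Taking $v=\mathcal Jh$, we get, uniformly in $h\in H^{s-k}$,

$$\Big|\int hG\,dt-\int h\,dF\Big|\preceq N^{1/2}\|h\|_{s-k}. \tag{18}$$

For smooth $\chi$, the bracket $[u,\chi G]$ equals $\int\chi(w-w_*)G$ plus boundary terms at $-1$. Each boundary term contains one derivative of $u$ and one of $G$, both of order less than $k$. So (13) and (18) yield $|[u,\chi G]|\preceq N\|\chi\|_{C^{\lceil s\rceil}}$. Take $\chi=1/(\cdot-z)$ and use (6):

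$$|G(z)\,\mathcal Cu(z)|\preceq N\operatorname{dist}(z,\mathbb I)^{-\lceil s\rceil-1},\qquad z\in\mathbb D_r\setminus\mathbb I. \tag{19}$$

**Step 3: the size of $G$.** Let $I$ be a slack interval. Cauchy's estimates and the two-constants theorem give

$$\|G\|_{C^k}\le C|G|_{\mathbb D_r}\le C|G|_I^{\theta}\,|G|_{\mathbb D_{2r}}^{1-\theta}$$

for some $\theta>0$ depending on $I$. With Lemma 2(b), this yields

$$|G|_{\mathbb D_{2r}}\le e^{Cd}|G|_I. \tag{20}$$

By (F4), $G$ is then within $e^{-d}|G|_I$ of a polynomial of degree $O(d)$. By Markov's inequality on $I$, there is a subinterval of $I$ of length at least $cd^{-2}$ on which $G$ has constant sign and $|G|\ge\frac14|G|_I$. Testing (18) with a bump on this subinterval gives $|G|_I\preceq N$. Testing (18) with $h=1$ and using (16) gives $|G|_{\mathbb I}\succeq N^{1+\nu}$.

Inserting both bounds in (20) shows that $N\le e^{Cd}$ and $|G|_{\mathbb D_{2r}}\le e^{Cd}$. With (15), $\log N\asymp d$. By (F4) there is a real polynomial $P$ of degree $n\le Cd$ with $|G-P|_{\mathbb D_r}\le1$. By (14), the bounds (18) and (19) remain valid with $P$ in place of $G$, and

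$$|P|_I\preceq N\ \text{ for each slack interval }I,\qquad|P|_{\mathbb I}\succeq N^{1+\nu}. \tag{21}$$

Let $E^\rho$ be the open $\rho$-neighborhood of $E$ in $\mathbb I$. By B, for small $\rho$ every point of $E^\rho$ is within $2\rho$ of one of finitely many slack intervals, whose lengths are bounded below independently of $\rho$. Bernstein's bound on these intervals gives $|P|_{E^\rho}\preceq Ne^{Cn\sqrt\rho}$. Since $n\le C\log N$,

$$\text{for each }\epsilon>0\text{ there is }\rho>0\text{ with }|P|_{E^\rho}\le N^{1+\epsilon}. \tag{22}$$

**Step 4: $w$ has little mass where $P$ is large.** Let $I$ be a slack interval. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $I$ and supported in the interior of a slack interval $I'$. We apply (17) to $v=\mathcal J(\chi^2w)$, for which $[v,G]=\int\chi^2wG$.

Theorem 1(ii) with $\eta=N^{-\nu/(1+\nu)}$ and the bound $F(I')\preceq N$ give $\int\chi^2w\,dF\preceq N^{1/(1+\nu)}$.

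If $k=0$, then $v=\chi^2\bar x$. If $k\ge1$, Leibniz's rule gives $\|v-\chi^2\bar x\|_s\le C\|\bar x\|_{s-1}$. In both cases (2) yields

$$-\langle\bar x,v\rangle_{\mathcal H}\le C\|\bar x\|_s\|\bar x\|_{s-1/2}.$$

By (14), $\|\bar x\|^2\le\|\bar x\|_{L^1}|\bar x|_{\mathbb I}\le C\|\bar x\|_s$. Interpolation then gives $\|\bar x\|_{s-1/2}\preceq N^{1/2-1/(8s)}$, and the same bound holds for $\|u\|$. Therefore

$$\int\chi^2wP\preceq N^{1/(1+\nu)}+N^{1-1/(8s)}. \tag{23}$$

Next we bound $P$ from below. For $t\in\operatorname{supp}\chi$, let $h$ be a rescaled smooth probability density of width $\ell=N^{-1/(2\nu+4)}$ centered at $t$. Then $\|h\|_{s-k}\le C\ell^{-\nu-1}$, and $|P'|_{I'}\preceq N$ by (21) and Markov's inequality. Since $F\ge0$, (18) gives

$$-P(t)\preceq N^{1/2}\ell^{-\nu-1}+N\ell=2N^{1-1/(2\nu+4)}.$$

Combine this with (23) and (14). With $3c_0=\min\{\frac\nu{1+\nu},\frac1{8s},\frac1{2\nu+4}\}$, we get $\int_Iw|P|\le N^{1-2c_0}$. Define

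$$S=\{t\in\mathbb I:|P(t)|\le N^{1-c_0}\}.$$

This set is a union of at most $n+1$ intervals, it does not depend on $I$, and

$$\int_{I\setminus S}w\le N^{-c_0}. \tag{24}$$

It remains to prove that $|S\cap I|\to0$. By subdividing $I$, we may assume that the closed upper half-disc $\overline{\mathbb U}$ with diameter $I$ lies in $\mathbb D_r$. In Steps 5 and 6 we suppose that $|S\cap I|\ge c$ along a subsequence, and derive a contradiction.

**Step 5: the product $P\,\mathcal Cu$ would be small.** Take $\chi\in C_c^\infty(-1,1)$ equal to one near $I$. On $\mathbb U$,

$$\mathcal Cu(z)=\int\frac{\chi(t)(w-w_*)(t)}{t-z}\,dt+\Big[u,\frac{1-\chi}{\cdot-z}\Big].$$

The last term is holomorphic near $\overline{\mathbb U}$ and bounded there by (14). The function $\chi(w-w_*)$ is Hölder continuous, so $\mathcal Cu$ extends continuously to $\overline{\mathbb U}$. The $L^1$ norm of $\chi(w-w_*)$ is bounded by (14). The weak $(1,1)$ inequality therefore gives $|\{t\in I:|\mathcal Cu(t+i0)|>\lambda\}|\le C/\lambda$, and so

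$$\int_I\log^+|\mathcal Cu(t+i0)|\,dt\le C.$$

Let $f=P\,\mathcal Cu$. On the arc of $\partial\mathbb U$, (19) gives

$$\log|f(z)|\le\log N+o(d)+C\log^+(1/\operatorname{Im}z).$$

On $I$, (21) and the definition of $S$ give

$$\log|f|\le(1-c_0\mathbf 1_S)\log N+o(d)+\log^+|\mathcal Cu|.$$

Fix a closed disc inside $\mathbb U$. From its points, harmonic measure on $\partial\mathbb U$ has a density that is bounded above, and bounded below away from the two corners. Since $\log|f|$ is subharmonic and $|S\cap I|\ge c$, we obtain $|f|\le N^{1-c}$ on this disc.

By (19), $|f|\preceq N$ on compact subsets of the connected open set $\mathbb D_r\setminus\mathbb I$. The three-circles theorem along a fixed finite chain of discs then gives some $c_1\in(0,\frac14]$ with

$$|P\,\mathcal Cu|\le N^{1-c_1}\quad\text{on }\overline{\mathbb D_{r/2}}\setminus\mathbb D_{r/4}. \tag{25}$$

**Step 6: the contradiction.** We first average $P$ to make it almost nonnegative. Let $\psi$ be a smooth probability density supported in $(-1,1)$, and define the polynomial

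$$\tilde P(z)=\int\psi(\sigma)\,P\big((1-d^{-3})z+d^{-3}\sigma\big)\,d\sigma .$$

By (18), Markov's inequality and (22), respectively,

$$-\tilde P\preceq N^{1/2}\ \text{ on }\mathbb I,\qquad|\tilde P-P|_{\mathbb I}=o(|P|_{\mathbb I}),\qquad|\tilde P|_E\le N^{1+o(1)}. \tag{26}$$

Since $P$ has at most $Cd$ zeros, there is $y\in[r/4,r/2]$ such that $\Gamma_y$ is at distance at least $c/d$ from all of them. If $z\in\Gamma_y$ and $|z'-z|\le Cd^{-3}$, factoring $P$ gives $|P(z')|\le(1+Cd^{-2})^n|P(z)|\le2|P(z)|$. By (25),

$$|\tilde P\,\mathcal Cu|\le2N^{1-c_1}\quad\text{on }\Gamma_y. \tag{27}$$

Fix $\rho$ from (22) with $\epsilon=\nu/2$. Choose a polynomial $q$ with $|q|\le\frac12$ on $E$ and $q\ge1$ on $\mathbb I\setminus E^\rho$. Let $j=\lfloor c_2\log N\rfloor$, with $c_2>0$ so small that $|q^{2j}|_{\mathbb D_r}\le N^{c_1/2}$, and put $p=(1-t^2)^kq^{2j}$. Integration by parts produces no boundary terms, so (5), (26) and (27) give

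$$\int p\tilde Pw=[u,p\tilde P]+\int p\tilde Pw_*\le CN^{1-c_1/2}+4^{-j}N^{1+o(1)}.$$

By (14) and (26), the negative part of $\tilde P$ contributes $\preceq N^{1/2+c_1/2}$ in absolute value. Hence, for some $c_3>0$,

$$\int p\,\tilde P_+\,w\le N^{1-c_3}. \tag{28}$$

On the other hand, Markov's inequality provides an interval in $\mathbb I$ of length at least $cd^{-2}$ on which $|P|\ge\frac12|P|_{\mathbb I}$. Let $J$ be its middle third. By (21) and (22), $J$ does not meet $E^\rho$, so $p\succeq1$ on $J$. By (21) and (26), $|\tilde P|\succeq N^{1+\nu}$ on $J$, and the first bound in (26) forces $\tilde P$ to be positive there. By Theorem 1(iii), $\int_Jw\succeq N^{-\nu}$. Thus $\int p\tilde P_+w\succeq N$, which contradicts (28). We conclude that $|S\cap I|\to0$.

**Step 7: conclusion.** By (24), (15) and Markov's probability inequality, $\int_{I\setminus S}x^{(k)}\le N^{-c_0/2}\le e^{-cd}$, both for the mean and with $\Pi_+$-probability tending to one. Moreover,

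$$\int\|T(x-x_*)\|^2d\Pi_+\le\|Tu\|^2+\delta D\le3\delta N\to0.$$

By Lemma 3(b) and (c), $\int xg\to\int x_*g$ for every continuous $g$. Hence $\int\chi x^{(k)}\to\int\chi w_*$ for $\chi\in C_c^\infty(-1,1)$. Since $x^{(k)}\ge0$, it follows that $\int_Jx^{(k)}\to\int_Jw_*$ for every closed interval $J\subset(-1,1)$. This completes (i).

The integral of $\min(x^{(k)},1)$ tends to zero on slack intervals by (i). It also tends to zero on closed intervals in $(-1,1)\setminus E$, by the convergence just proved. Finitely many intervals of these two kinds cover $\mathbb I$ up to a set of arbitrarily small measure. Hölder's inequality gives $\|x^{(k)}\|_{L^p}\ge|S\cap I|^{1/p-1}\int_{S\cap I}x^{(k)}\to\infty$. This proves (ii).

If $k=0$, then by (ii),

$$\|x-x_*\|_{L^1}=\int x+\int x_*-2\int\min(x,x_*)\to2\int x_* .$$

If $k\ge1$, the set $I\setminus S$ has $O(d)$ components and measure at least $|I|/2$. The components of length at least $c/d$ have total length at least $|I|/4$. Place a rescaled bump with values in $[0,1]$ on each of them, and let $\chi$ be the sum. Then $\int\chi w_*\ge c$ and $|\chi^{(k)}|_{\mathbb I}\le Cd^k$, so

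$$c-e^{-cd}\le\int\chi\,(w_*-x^{(k)})\le Cd^k\|x-x_*\|_{L^1}.$$

This proves (iii). $\square$

### A.4 Proof of Corollary 1

We work on the event used in A.3. Let $\mathcal X_M\supset\mathcal X_+$ be the set defined by the grid restrictions. It suffices to show that $\Pi(\mathcal X_M)/\Pi(\mathcal X_+)\to1$.

By Lemma 1(b), $\delta F(\mathbb I)\le C(\delta N)^{1/2}\to0$. So (8) gives $\Pi(x^{(k)}\ge-\delta)\le(1+o(1))\Pi(\mathcal X_+)$.

Fix $0<\gamma<\min(\nu,1)$. If $x\in\mathcal X_M$ and $\min x^{(k)}<-\delta$, then the $\gamma$-Hölder seminorm of $x^{(k)}$ is at least $c\delta M^\gamma$. Since $\|\hat x\|_s+\tau\preceq1$, Fernique's theorem bounds the $\Pi$-probability of this event by $\exp(-\delta^{-3})$ when $A$ is large.

Finally, for large $C$, the set $\mathcal X_+$ contains $C\tau t^k+\mathcal B$, where $\mathcal B$ is a centered ball of $C^k(\mathbb I)$ with $\mathcal N(0,V)$-probability at least $\frac12$. The Cameron–Martin formula and the symmetry of $\mathcal B$ give

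$$\Pi(\mathcal X_+)\ge\tfrac12\exp\{-Q(\hat x-C\tau t^k)/2\}\ge\exp(-\delta^{-2}).$$

The three bounds prove the claim. $\square$

## B Proofs for Sections 4 and 5

### B.1 Proof of Theorem 3

*(i)* Put $m=\alpha^{-1/(2(a+s))}$, so that $m\le N_\alpha$. Sobolev interpolation and L give

$$\|v\|^2\le C\big(m^{-2s}\|v\|_s^2+m^{2a}\|v\|_{-a}^2\big)\le C\tau^2m^{-2s}Q(v).$$

As in (11), $\operatorname{tr}V\le C\tau^2m^{1-2s}$. The singular values of $T$ on $\mathcal H$ are $O(i^{-a-s})$, so $D\le Cm$. By Lemma 1, $\mathbf EQ(u)\le C(\tau^{-2}+N_\alpha)$. The risk is therefore at most $Cm^{-2s}(1+\tau^2N_\alpha)$, which is the stated bound.

*(ii)* Here $\alpha=\delta$. Put $\eta=(\delta N_\alpha)^{1/2}=N_\alpha^{-\nu}$ and $j=c_4\min(m,\eta^{-1/(a+k)})$, with $c_4$ small.

Let $T_0$ be the convolution operator with $\|T_0v\|=\|v\|_{-a}$. Let $\lambda(v)=[v,\chi]$, where $\chi\ge0$ is a smooth bump in $(-1,1)\setminus E$. Let $\chi_1$ be a smooth bump in a slack interval, and let $b$ be the multiple of $\chi_1(t)\cos(jt)$ with $\|b\|_{-a}=1$. Taking Fourier transforms shows that

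$$\|b\|_s\le Cj^{a+s},\qquad|b^{(k)}|_{\mathbb I}\le Cj^{a+k},\qquad\|T_0^*T_0b\|\le Cj^{-a}.$$

Define $T_\delta v=T_0(v+\lambda(v)b)$, which corresponds to $K=\Sigma^{1/2}T_\delta$. We have $|\lambda(v)|\le C\|v\|_{-a}$ and $\lambda(b)=0$. So the map $v\mapsto v+\lambda(v)b$ has inverse $v\mapsto v-\lambda(v)b$, and L holds with constants independent of $\delta$ and $c_4$.

Since $\mathbf ER\le Cm=o(N_\alpha)$, Lemma 1 gives $N\le CN_\alpha$ with probability tending to one. Theorem 1(iii) then gives $\lambda(u)=\int\chi w\ge c\eta$. Theorem 1(i) with $v=b$, together with (4), yields

$$\lambda(u)+\langle u,T_0^*T_0b\rangle=\delta\int b^{(k)}dF-\delta\langle\bar x-x_0,b\rangle_{\mathcal H}+\delta^{1/2}\mathbb W(T_0b).$$

By Lemma 1(a), the right side is in absolute value at most

$$\eta\,\{C\eta j^{a+k}+C(j/m)^{a+s}+o_P(1)\}.$$

For small $c_4$ this is less than $\lambda(u)/2$. Hence $c\eta\le Cj^{-a}\|u\|$. Since $\eta m^a=\varepsilon_\delta$ and $\eta=\delta^{\nu/(2\nu+1)}$, this is the stated bound. Finally, $m\le\eta^{-1/(a+k)}$ is equivalent to $a+s\le2(s-k)^2$. $\square$

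### B.2 Proof of Proposition 2

*(i)* Add $\eta t^k/k!$, with $\eta=d^{-\nu}$, to $x$, $x_0$ and $x_*$. This turns the relaxed restriction into the exact one, with $w_*\ge\eta$, and leaves $R$ unchanged. By (12), $Q(u)\le R+Cd$. We conclude as in A.2.

*(ii)* Here $N_\alpha=\tau^{-2}$, so Lemma 1 gives $\mathbf E(\|u\|_s^2+\alpha^{-1}\|Tu\|^2)\le C$. Lemma 3(a), with $\alpha$ in place of $\delta$, yields $\mathbf E\|u\|^2\le Cd_\alpha^{-2s}$. The posterior variance is at most $\tau^2\operatorname{tr}\Omega_0$. This is of smaller order, because $d_\alpha\le C\log(1/\delta)$. $\square$

## C Technical Lemmas

**Lemma 1.** *Let A and P hold.*

*(a) $Q(u)\le R+2\int(w-w_*)\,dF$. In particular, $Q(u)+2\int w_*\,dF\le2N$.*

*(b) If $\alpha\le1$, then $D\le CN_\alpha$, $F(\mathbb I)\le C(N/\delta)^{1/2}$ and $N\le C(N_\alpha+R)$. The constants depend on $T$ only through an upper bound for $\|T\|$.*

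*(c) For deterministic $\tau$, $\mathbf ER\le\tau^{-2}\|x_*-x_0\|_{\mathcal H}^2+D$. For any $\tau$ and compact $T$, $D\le d+\tau^2\operatorname{tr}\Omega_0$.*

*Proof.* (a) Theorem 1(i) with $v=u$ gives $Q(u)=Q(\hat x-x_*,u)+\int(w-w_*)\,dF$. The first term on the right is at most $(R+Q(u))/2$.

(b) The eigenvalues of the operator $B$ in A.1 are at most $C\alpha^{-1}i^{-2s}$, so $D\le C\alpha^{-1/(2s)}\le CN_\alpha$. Theorem 1(i) with $v=t^k/k!$, for which $Q(v)\le C/\delta$, gives the bound on $F(\mathbb I)$. Theorem 1(ii) with $\eta=(\delta N_\alpha)^{1/2}$ gives

$$\int w\,dF\le\eta F(\mathbb I)+CN_\alpha\le C(NN_\alpha)^{1/2}+CN_\alpha .$$

Solving for $N$ proves the last bound.

(c) In (4), the deterministic term has squared dual $Q$-norm at most $\tau^{-2}\|x_*-x_0\|^2_{\mathcal H}$. The random term is centered, and its expected squared dual norm is $D$. For the last claim, split the trace defining $D$ with the projection $\mathsf P$ of A.3. Use $TVT^*\le\delta\,\mathrm{Id}$ on its range, and $V\le\tau^2\Omega_0$ and $\|(\mathrm{Id}-\mathsf P)T\|^2\le\delta$ on the complement. $\square$

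**Lemma 2.** *Under H, $T$ is compact, $d\to\infty$ and $d\le C\log(1/\delta)$. Let $\mathcal V$ be the span of the first $d$ right singular functions of $T$. For small $\delta$:*

*(a) $|\mathcal Cv|_{\Gamma_r}\le Ce^{-cd}(\|v\|_{L^1}+\delta^{-1/2}\|Tv\|)$ for all $v\in\mathcal X$;*

*(b) $|g|_{\mathbb D_{2r}}\le e^{Cd}\|g\|_{C^k}$ whenever $g^{(k)}\in\mathcal V$.*

*Proof.* The closed graph theorem gives $|T^*\phi|_{\mathbb D_{2r}}\le C\|\phi\|$. By (F4), $T^*$ is within $Ce^{-rn}$ of an operator of rank $n+1$. Since $T$ has infinite rank, the first claims follow.

Let $\|v\|_{L^1}\le1$ and $\|Tv\|\le\sqrt\delta$, and let $g\ne0$ satisfy $g^{(k)}\in\mathcal V$. Then $g^{(k)}=T^*\phi$ with $\|\phi\|\le\delta^{-1/2}\|g^{(k)}\|$. By (6), $|g\,\mathcal Cv|\le C\|g\|_{C^k}$ on the ring $\overline{\mathbb D_{3r}}\setminus\mathbb D_{2r}$.

By the maximum principle, the subset of the ring where $|g|\ge|g|_{\mathbb D_{2r}}$ meets every $\Gamma_y$ with $2r\le y\le3r$. On this subset, $|\mathcal Cv|\le C\|g\|_{C^k}/|g|_{\mathbb D_{2r}}$. Outside $\mathbb D_{r/2}$ we have $|\mathcal Cv|\le C$. The inverse Joukowski map sends this exterior region onto a disc and the ellipses onto concentric circles. So (F5) and the two-constants theorem give

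$$|\mathcal Cv|_{\Gamma_r}\le C\big(\|g\|_{C^k}/|g|_{\mathbb D_{2r}}\big)^\theta. \tag{29}$$

(a) Choose $g_0\in\mathcal V$ with $|g_0|_{\mathbb I}=1$ and a zero of order at least $d-1$ at the origin. Schwarz's lemma on $\mathbb D_r$ gives $|g_0|_{\mathbb D_r}\ge e^{c(d-1)}$. For $g=\mathcal Jg_0$ we have $\|g\|_{C^k}\le C$, and $|g|_{\mathbb D_{2r}}\ge ce^{cd}$ by Cauchy's estimates. Now (29) and homogeneity prove (a).

(b) Choose a polynomial $v$ of degree at most $d$, orthogonal to $\mathcal V$, with $\|v\|=\frac12$. It satisfies the conditions for (29), and $|v|_{\mathbb I}\le Cd$. By (5) and (F4),

$$\tfrac14=|[v,\mathcal Jv]|\le e^{Cd}|\mathcal Cv|_{\Gamma_r}.$$

Inserting this in (29) proves (b). $\square$

**Lemma 3.** *Under H:*

*(a) $\|v\|^2\le Cd^{-2s}(\|v\|_s^2+\delta^{-1}\|Tv\|^2)$ for $v\in H^s$ and small $\delta$;*

*(b) $\|x\|_{L^1}\le C\|Tx\|$ for $x\in\mathcal X_+$;*

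*(c) if $v_i$ is bounded in $L^1$ and $Tv_i\to0$, then $\int v_ig\to0$ for every continuous $g$.*

*Proof.* Let $p$ be a polynomial of degree $n$. Apply (5) to $\mathcal Jp$, and use (F4) and Lemma 2(a):

$$\Big|\int vp\Big|\le Ce^{rn-cd}\,|p|_{\mathbb I}\,\big(\|v\|_{L^1}+\delta^{-1/2}\|Tv\|\big). \tag{30}$$

(a) Let $n$ be the integer part of a small multiple of $d$, and let $p$ be the $L^2$ projection of $v$ onto polynomials of degree at most $n$. Then $\int vp=\|p\|^2$ and $|p|_{\mathbb I}\le(n+1)\|p\|$. So (30) gives $\|p\|\le Ce^{-c'd}(\|v\|_s+\delta^{-1/2}\|Tv\|)$. Jackson's inequality gives $\|v-p\|\le Cn^{-s}\|v\|_s$.

(b) Let $\mu=\max_{j\le k}|\int xt^j|$. Write $x$ as its Taylor polynomial of degree $k-1$ at zero plus a remainder; the polynomial is absent if $k=0$. The remainder has $L^1$ norm at most

$$\int(1-t^2)^kx^{(k)}=[x,(1-t^2)^k]\le C\mu .$$

The first $k$ moments of the Taylor polynomial are then $O(\mu)$, and so is its norm. Hence $\|x\|_{L^1}\le C\mu$. Now bound $\mu$ by (30), with $\delta$ fixed and so small that the term in $\|x\|_{L^1}$ can be absorbed.

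(c) In (30), let $i\to\infty$ and then $\delta\to0$. This proves the claim for polynomials, which are dense in $C(\mathbb I)$. $\square$

**Lemma 4.** *The priors named in Section 2.2 satisfy P, and the operators in the continued Examples 1 and 2 satisfy H.*

*Proof.* The Cameron–Martin spaces of these priors are classical, so we check (2). For integrated Brownian motion,

$$\langle v,\chi^2v\rangle_{\mathcal H}=\int v^{(s)}(\chi^2v)^{(s)},$$

and (2) follows from Leibniz's rule.

For the Matérn prior, let $\Lambda=(\lambda^2-\partial^2)^{1/2}$ on $\mathbb R$, where $\lambda>0$, and let $\tilde v$ be the extension of $v$ that minimizes $\|\Lambda^s\tilde v\|$. Up to a positive constant,

$$\langle v,\chi^2v\rangle_{\mathcal H}=\langle\Lambda^s\tilde v,\Lambda^s\chi^2v\rangle_{L^2(\mathbb R)}.$$

Take $\chi_1\in C_c^\infty(-1,1)$ equal to one near $\operatorname{supp}\chi$, and put $v_1=\chi_1v$. The operator $\chi^2\Lambda^{2s}(1-\chi_1)$ is smoothing, so $(1-\chi_1)\tilde v$ contributes $O(\|v\|_s\|v\|)$. The remaining part equals

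$$\|\chi\Lambda^sv_1\|^2+\langle\Lambda^sv_1,(\Lambda^s\chi^2-\chi^2\Lambda^s)v_1\rangle .$$

The commutator has order $s-1$, which gives (2).

We turn to H. By Douglas (1966), operators with equivalent norms $\|Tv\|$ have the same adjoint range, with equivalent norms of minimal preimages. We may therefore take $T$ to be the convolution or the Laplace transform itself. Both are injective, by analyticity of the transforms.

In both cases $g^{(k)}(t)=\int e^{\iota\omega t}h(\omega)\,d\omega$. In Example 1, $\iota=i$ and $h=\kappa\varphi$ with $\varphi\in L^2(\mathbb R)$. In Example 2, $\iota=1$ and $h\in L^2[\omega_1,\omega_2]$. So $g$ is holomorphic on a fixed ellipse around $\mathbb I$, and

$$(\Delta_zg)^{(k)}(t)=\int_0^1\sigma^kg^{(k+1)}(z+\sigma(t-z))\,d\sigma=\int e^{\iota\omega't}h_z(\omega')\,d\omega',$$

where

$$h_z(\omega')=\iota\operatorname{sgn}(\omega')\int_{\omega/\omega'\ge1}(\omega'/\omega)^ke^{\iota(\omega-\omega')z}h(\omega)\,d\omega .$$

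In Example 2, $h_z$ is supported in $[\omega_1,\omega_2]$ and $\|h_z\|\le C\|h\|$. In Example 1, for $|\operatorname{Im}z|\le b/2$, condition (3) gives $|h_z|\le C\kappa\cdot(e^{-b|\cdot|/2}*|\varphi|)$, and Young's inequality completes the proof. $\square$
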